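# Agnostic Transfer Learning with Weakly Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

By how much can a learner that holds a ranked list of models improve its guarantees when the loss is nearly convex? Yu and Avestimehr determined the achievable error functions for unrestricted bounded losses and left structured losses open. We solve this problem, up to universal constants, for 1-Lipschitz, $\rho$-weakly convex losses on any compact convex subset of Euclidean space. The result holds for every known $\rho\ge0$, sample size $n$ and failure probability $\delta\le1/4$. The achievable error functions are governed by an integral that records how early a list comes within each distance of the best hypothesis. For $k$ candidates at mutual distances of order one and $\rho\le1$, the term $\sqrt{\log k/n}$ improves to $\min\{\rho,\sqrt{\rho\log k/n}\}$ and no further. The lower bound rests on a geometric lemma: Euclidean packing trees can be pruned into convex position at all scales at once.

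## 1 Introduction

Experience with earlier tasks often leaves a learner with an ordered list $h_1,h_2,\dots$ of promising models, but with no assurance that the order suits a new task. Yu and Avestimehr [18] determined what such a list is worth when the loss is only known to be bounded. With probability $1-\delta$, one can have zero excess risk if $h_1$ is optimal, and excess risk of order $\min\{1,\sqrt{\log(k/\delta)/n}\}$ if $h_k$ is optimal. Up to constants, every achievable guarantee is dominated by one of this form.

Convex Lipschitz losses behave very differently. In Euclidean space, an error of order $\|h-h_1\|\sqrt{\log(1/\delta)/n}$ is achievable for all optima $h$ at once [13]. The rest of the list plays no role.

The discussion in [18] asks for the achievable errors under assumptions such as Lipschitz continuity. It also shows by example that a restricted class of losses need not admit a universally optimal algorithm. We answer the question for a family that connects the two situations above. A loss is *$\rho$-weakly convex* if adding $\frac\rho2\|h\|^2$ makes it convex.

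**Theorem (Informal).** *Consider 1-Lipschitz, $\rho$-weakly convex losses on a compact convex Euclidean domain, with $\rho$ known and $\delta\le1/4$. Put $\kappa(r)=\min\{1,\rho r\}$. Up to universal constants, an error function is achievable if and only if, for some list $h_1,h_2,\dots$, its value at every optimum $h$ is at least*

$$\|h-h_1\|\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}n}\Big\}+\int_0^\infty\min\Big\{\kappa(r),\sqrt{\tfrac{\kappa(r)\log k(h,r)}n}\Big\}\,dr,$$

*where $k(h,r)$ is the position of the first entry within distance $r$ of $h$.*

Thus, in choosing between hypotheses at distance $r$, weak convexity discounts the cost of a late position by $\sqrt{\kappa(r)}$, and the costs of different distances add up.

The theorem also gives minimax rates without side information. On the unit ball of $\mathbb R^d$, for $\rho\le1$ and fixed $\delta$, the rate is
$$n^{-1/2}+\min\{\rho,\sqrt{\rho d/n}\}.$$
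Treating the loss as convex gives only $n^{-1/2}+\rho$, and uniform convergence gives only $\sqrt{d/n}$. On certain ellipsoids, with $\rho=1$ and $\delta=1/4$, the rate is $(\log n)^{1/4}/\sqrt n$.

**Practical application.** A convex Lipschitz loss composed with a smooth model is weakly convex, with $\rho$ controlled by the curvature of the model [10]. When the composed loss is Lipschitz, our upper bound therefore applies to fine-tuning from a ranked collection of pretrained models. The results concern sample size only, and we make no claim of computational efficiency.

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 states the results. Sections 5 and 6 prove the two bounds. Section 7 treats the ellipsoid.

## 2 Prior works

The formulation is that of [18], whose lower bound gives the hypotheses independent Bernoulli losses. For small $\rho$, weak convexity restricts how losses at different hypotheses can vary, so a different construction is needed.

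Convex Lipschitz problems are learnable at a dimension-free rate [16]. Lawrence et al. [13] adapt to the unknown distance to the optimum at no extra cost in samples, whereas gradient-oracle methods pay an iterated logarithm [8]. We claim nothing new for $\rho=0$.

The closest techniques come from the study of convex empirical risk minimization. Feldman [11] built hard losses from maxima of random affine functions. Carmon, Livni and Yehudayoff [7] proved an upper bound by applying Bernstein's inequality to the nonnegative gap between a loss and its tangent plane at the optimum. We use both ideas, at all scales simultaneously. For weakly convex losses, [9] bounds the cost of finding nearly stationary points, and [15] bounds the risk of gradient descent. We know of no earlier characterization of the achievable global excess risk for this class.

The integral above is a variant of Talagrand's generic chaining functional [17]. Hypothesis-dependent chaining bounds on the generalization gap appear in [2, 14], and [19] relates majorizing measures to Bayesian estimation. Lemma 6 adapts the duality between chaining and packing trees [4, 12, 17]. Lemma 3 is a second-moment argument for a planted path, as in [1], and Lemma 5 uses a covering bound of the type proved in [20]. The new ingredients are the chaining of tangent planes, the weakly convex losses of Lemma 4, and the pruning in Lemma 5.

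## 3 Preliminaries

Let $\mathcal H\subset\mathbb R^d$ be nonempty, compact and convex. Fix $\rho\ge0$, $n\ge1$ and $0<\delta\le1/4$. The learner knows these and the loss $l$. It receives $n$ independent data points $z=(x,y)$ from an unknown distribution $P$ and returns a possibly random $\hat h\in\mathcal H$. As in [18], the data space is as large as needed.

A loss is *admissible* if each $l_z:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and $\rho$-weakly convex. Losses are measurable and integrable in $z$. If $\operatorname{diam}\mathcal H\le1$, subtracting $\min_{\mathcal H}l_z$ puts their values on $\mathcal H$ in $[0,1]$. Write
$$R(h)=\mathbb E\,l_z(h),\qquad \epsilon(h)=R(h)-\min_{\mathcal H}R.$$
A function $\epsilon^*:\mathcal H\to[0,\infty]$ is *achievable* if some algorithm satisfies $\mathbb P[\epsilon(\hat h)\le\epsilon^*_h]\ge1-\delta$ for every $P$, every admissible $l$ and every minimizer $h$ of $R$ on $\mathcal H$.

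For $T\subseteq\mathcal H$, let $V(T)$ be the infimum of $\sup_{h\in T}\epsilon_h^*$ over achievable functions. This is the minimax error when $T$ is known to contain a minimizer.

Put
$$\theta=\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}n}\Big\},\qquad \kappa(r)=\min\{1,\rho r\},\qquad \varphi(r,K)=\min\Big\{\kappa(r),\sqrt{\tfrac{\kappa(r)K}n}\Big\},$$
with $\varphi(r,\infty)=\kappa(r)$. We have $\theta\ge n^{-1/2}$. The function $\varphi$ is nondecreasing in both arguments and subadditive in $K$. Multiplying either argument by $a\ge1$ multiplies $\varphi$ by at most $a$.

A *list* is a finite or infinite sequence $Z=(h_1,h_2,\dots)$ in $\mathcal H$. With $\min\emptyset=\infty$, define
$$k_Z(h,r)=\min\{k:\|h-h_k\|\le r\},$$
$$I_Z(h)=\int_0^\infty\varphi(r,\log k_Z(h,r))\,dr,\qquad \Gamma_Z(h)=\theta\|h-h_1\|+I_Z(h).$$
The integrand vanishes for $r\ge\|h-h_1\|$, so $\Gamma_Z(h_1)=0$.

Balls $B(x,r)$ are closed. The letters $c,C$ denote positive universal constants that may change between occurrences. They do not depend on $d,\mathcal H,\rho,n$ or $\delta$.

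## 4 Main Results

All statements refer to the setting of Section 3.

**Theorem 1 (Algorithmic Upper Bound).** *For every list $Z$, the function $C\,\Gamma_Z$ is achievable.*

**Theorem 2 (Matching Lower Bound).** *For every achievable $\epsilon^*$, there is a list $Z$ such that $\epsilon^*_h\ge c\,\Gamma_Z(h)$ for all $h\in\mathcal H$.*

In particular, $V(T)\asymp\inf_Z\sup_{h\in T}\Gamma_Z(h)$ for every nonempty $T\subseteq\mathcal H$.

*Remark 1 (The Cost of a Rank).* If $\|h_k-h_1\|\le1$, then $\Gamma_Z(h_k)\le\theta+\varphi(1,\log k)$. Conversely, let $T$ consist of $k\ge2$ points with mutual distances in $[1/2,1]$. Their balls of radius $1/5$ are disjoint, so every list has $k_Z(h,1/5)\ge k$ for some $h\in T$. Integrating over $[1/10,1/5]$ gives
$$V(T)\asymp\theta+\varphi(1,\log k).$$
For $\rho\ge1$ this is the rate of [18], which therefore cannot be improved on such sets. For $\rho<1$ the second term is $\min\{\rho,\sqrt{\rho\log k/n}\}$.

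*Remark 2 (The Unit Ball).* Listing the origin and then successively finer nets gives $\log k_Z(h,r)\le Cd\log(4/r)$ for $r\le1$. By volume, every list has $k_Z(h,1/2)\ge2^d$ for some $h$. The minimax error on the unit ball is thus of order $\theta+\varphi(1,d)$.

*Remark 3 (Universal Optimality).* Whether one algorithm can match the minimax errors of all members of a nested family depends on $\rho\operatorname{diam}\mathcal H$. The following is proved in Appendix A.

**Theorem 3.**

*(a) Suppose $\rho\operatorname{diam}\mathcal H\le1$. For any $T_1\subseteq T_2\subseteq\dots\subseteq\mathcal H$, some achievable function satisfies $\sup_{T_k}\epsilon^*\le C\,V(T_k)$ for all $k$.*

*(b) Let $\mathcal H=[0,1]$ and $\rho=8^m$, with $m\ge2$ an integer and $n\ge\log m$. There are nested sets such that every achievable function has, for some $k$,*
$$\sup_{T_k}\epsilon^*\ge c\sqrt{\frac{\log m}{\log(1/\delta)}}\;V(T_k).$$

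## 5 Algorithmic Upper Bound

If $\theta=1$, returning $h_1$ proves Theorem 1. Assume $\theta<1$, so that $n\ge2$, and split the sample into two nearly equal halves. The first half trains models near entries of the list, and the second half selects among them.

**Cells.** Let $r_j=2^{-j}$ for $j\in\mathbb Z$. For $h\ne h_1$, set $k_j=1$ if $\|h-h_1\|\le2r_j$, and $k_j=k_Z(h,r_j)$ otherwise. Write $K_j=\log k_j$, which is nondecreasing in $j$.

Let $j_0$ be the last index with $k_j=1$, and let $J\ge j_0$ be the last index with $K_j\le n\kappa(r_j)$. Both are finite, and $r_{j_0}<\|h-h_1\|\le2r_{j_0}$. Call $(J,k_J)$ the *cell* of $h$.

Put $B_{j,k}=\mathcal H\cap B(h_k,6r_j)$. Since $\|h-h_{k_j}\|\le2r_j$, the sets $B_{j,k_j}$ for $j\le J$ contain $h$ and decrease with $j$.

For $j>j_0$, the integrand of $I_Z(h)$ is at least $\varphi(r_j,K_j)/2$ on $[r_j/2,r_j]$. It equals $\kappa(r)$ for $r\le r_{J+1}$. Therefore
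$$\theta r_{j_0}+r_J\kappa(r_J)+\sum_{j_0<j\le J}r_j\sqrt{\kappa(r_j)K_j/n}\le C\,\Gamma_Z(h).\tag{1}$$
Let $\operatorname{pen}(j,k)$ be the infimum of $\Gamma_Z$ over the hypotheses whose cell is $(j,k)$. By (1),
$$\operatorname{pen}(j,k)\ge c\,r_j(\theta+\kappa(r_j)).\tag{2}$$

**Algorithm 1** (Local training and penalized selection)

1. For each cell $(j,k)$, run one pass of projected stochastic subgradient descent on $B_{j,k}$ over the first half, with step size $r_j/\sqrt n$. Let $q_{j,k}$ be the average iterate.
2. Let $R_{\rm Emp}$ be the empirical risk on the second half.
3. Give $h_1$ the score $R_{\rm Emp}(h_1)$. Give $q_{j,k}$ the score $R_{\rm Emp}(q_{j,k})+2C_1\operatorname{pen}(j,k)$, where $C_1$ is the universal constant in (8) and (9).
4. Return a candidate of least score.

The least score is attained, because only finitely many cells have $k\ge2$ and the remaining candidates can accumulate only at $h_1$.

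For a function $F$ of $z$, let $\Delta F$ be its average over the second half minus its expectation. The following lemma is proved in Appendix B.

**Lemma 1.** *Let $B$ have diameter at most $r$, and let $F_z$ be affine functions with $\|\nabla F_z\|\le2$ and $|F_z|\le r$ on $B$. For $u\ge1$, with probability at least $1-e^{-u}$, all $q\in B$ satisfy*
$$|\Delta F(q)|\le C\Big(\frac r{\sqrt n}+\frac{ru}n+\sqrt{\frac{u\,\mathbb E F_z(q)^2}n}\Big).$$

Put $L=\log(20/\delta)$. For $u=L+t$ with $t\ge0$, this bound is at most $C\theta r(1+t)$. The lemma also covers single bounded random variables, viewed as constant functions of $q$. When these involve a candidate, we condition on the first half. The failure probabilities below total at most $20e^{-L}=\delta$.

Fix a minimizer $h^*$, and write $D^*=\|h^*-h_1\|$ and $\Gamma^*=\Gamma_Z(h^*)$.

**Some candidate has a small score.** Suppose $h^*\ne h_1$, and let $(j,k)$ be its cell. Let $x_t$ be the iterates on $B_{j,k}$ and $g_t$ the subgradients, which have norm at most 1. The standard regret calculation [21] bounds the average of $\langle g_t,x_t-h^*\rangle$ by $Cr_j/\sqrt n$. Weak convexity gives
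$$l_{z_t}(x_t)-l_{z_t}(h^*)\le\langle g_t,x_t-h^*\rangle+72\rho r_j^2.$$
By Azuma's inequality, the average of $\epsilon(x_t)$ is at most $C(\theta r_j+\rho r_j^2)$ with probability $1-e^{-L}$. Passing to the average iterate costs at most another $72\rho r_j^2$.

Also $\epsilon(q_{j,k})\le12r_j$, so (1) gives $\epsilon(q_{j,k})\le C\Gamma^*$. Apply Lemma 1 with $u=L$ to $l(q_{j,k})-l(h^*)$. Since $\operatorname{pen}(j,k)\le\Gamma^*$,
$$\text{least score}\le R_{\rm Emp}(h^*)+C_2\Gamma^*.\tag{3}$$
If $h^*=h_1$, this holds trivially.

**Tangent planes.** Let $p$ minimize $R$ on $B_{j,k}$. It also minimizes the convex function $R+\frac\rho2\|\cdot-p\|^2$ there. Every subgradient of an expectation of finite convex functions is the expectation of a measurable selection of subgradients [3]. First-order optimality therefore gives vectors $g_z$, with $\|g_z\|\le1$, such that for all $q\in B_{j,k}$,
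$$\langle\mathbb Eg_z,q-p\rangle\ge0,\qquad l_z(q)\ge A_z^{j,k}(q)-\tfrac\rho2\|q-p\|^2,$$
where $A_z^{j,k}(q)=l_z(p)+\langle g_z,q-p\rangle$. For all sets $B_{j,1}$ that contain $h^*$, we use $p=h^*$ and one common selection $g_z^*$, obtained from optimality on $\mathcal H$. These planes appear only in the analysis.

For $q\in B_{j,k}$, the gap $G_z=l_z(q)-A_z^{j,k}(q)$ satisfies
$$|G_z|\le24r_j,\qquad G_z\ge-72r_j\kappa(r_j),\qquad \mathbb EG_z\le\epsilon(q).$$
Hence $\mathbb E|G_z|\le\epsilon(q)+144r_j\kappa(r_j)$, and
$$\mathbb EG_z^2\le Cr_j^2\kappa(r_j)+Cr_j\,\epsilon(q)\,\mathbb 1[\rho r_j<1].\tag{4}$$

Lemma 1 with $u=L$ gives
$$\|\Delta g^*\|\le C\theta,\qquad |\Delta[l(h_1)-l(h^*)]|\le C\theta D^*.\tag{5}$$
For each $j$ with $h^*\notin B_{j,1}$, apply it also to $A^{j,1}-l(h_1)$, with $u=L+\log_2(D^*/r_j)$. The resulting deviation is at most $C\theta D^*$. Together with (5), this gives, for all $j$ and all $q\in B_{j,1}$,
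$$|\Delta[A^{j,1}(q)-l(h^*)]|\le C\theta(r_j+D^*).\tag{6}$$

**Chaining the planes.** Let $h$ have a cell with $k_J\ge2$, and put $q=q_{J,k_J}$. Then
$$l(q)=A^{j_0,1}(q)+\sum_{j_0<j\le J}\big(A^{j,k_j}-A^{j-1,k_{j-1}}\big)(q)+\big(l-A^{J,k_J}\big)(q).\tag{7}$$
The $j$th summand is affine in $q$. It is also a difference of two gaps, so on $B_{j,k_j}$ it is bounded by $72r_j$ and obeys (4).

For each triple $(j,k',k)=(j,k_{j-1},k_j)$ that arises in this way, put
$$i=\lceil\log_2(\|h_k-h_1\|/r_j)\rceil.$$
The triangle inequality gives $1\le i\le j-j_0+2$. Apply Lemma 1 to the corresponding summand with $u=L+3\log k+i$. Since $k'\le k$ and $(k,i)$ determines $j$, the failure probabilities sum to at most $e^{-L}$. Treat the last term of (7) in the same way, as one random variable for each cell.

Since $K_j\le n\kappa(r_j)$, each term at level $j$ deviates by at most
$$C\Big(\theta r_j(j-j_0)+r_j\sqrt{\kappa(r_j)K_j/n}+\mathbb 1[\rho r_j<1]\sqrt{\epsilon(q)\,r_jK_j/n}\Big).$$
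By (1), the first two parts sum to at most $C\Gamma_Z(h)$. For the third, $K_j\le K_J\le n\rho r_J$ implies $K_j/(n\rho r_j)\le2^{j-J}$. Cauchy–Schwarz over the levels with $\rho r_j<1$ gives
$$\Big(\sum_j\sqrt{\frac{r_jK_j}n}\Big)^2\le\Big(\sum_j\sqrt{\frac{K_j}{n\rho r_j}}\Big)\Big(\sum_jr_j\sqrt{\frac{\rho r_jK_j}n}\Big)\le C\,\Gamma_Z(h).$$
The third parts thus contribute at most $C\sqrt{\epsilon(q)\Gamma_Z(h)}\le\frac12\epsilon(q)+C\Gamma_Z(h)$.

Add (6) and take the infimum over $h$ in the cell. For every cell with $k\ge2$,
$$R_{\rm Emp}(q_{j,k})-R_{\rm Emp}(h^*)\ge\tfrac12\epsilon(q_{j,k})-C_1\operatorname{pen}(j,k)-C_1\Gamma^*.\tag{8}$$
For a cell $(j,1)$ with $h^*\in B_{j,1}$, the tangent plane at $h^*$, (5) and (2) give
$$R_{\rm Emp}(q_{j,1})-R_{\rm Emp}(h^*)\ge-Cr_j(\theta+\kappa(r_j))\ge-C_1\operatorname{pen}(j,1).\tag{9}$$

**The selected candidate.** If the output is $h_1$, its error is at most $C\Gamma^*$ by (3) and (5). If it is $q_{j,k}$ with $k\ge2$, the same follows from (3) and (8).

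Suppose it is $q_{j,1}$. Either $r_j<D^*$, or (3) and (9) give $\operatorname{pen}(j,1)\le C\Gamma^*$. In both cases $r_j\le r^*:=C\Gamma^*/\theta$, a deterministic threshold. Apply Lemma 1 to $l(q_{j,1})-l(h_1)$ for every cell $(j,1)$ with $r_j\le r^*$, taking $u=L+\log_2(r^*/r_j)$. All these deviations are at most $C\theta r^*$. Now (3) and (5) give $\epsilon(q_{j,1})\le C\Gamma^*$, which proves Theorem 1. ∎

## 6 Matching Lower Bound

We first bound the testing problems to which learning will be reduced. We then show that a set with small minimax error contains no large packing tree, and hence has a good list. Finally we merge the lists of many such sets.

### 6.1 Two testing bounds

**Lemma 2.** *$V(\{g,h\})\ge\theta\|g-h\|/10$ for all $g,h\in\mathcal H$.*

*Proof.* Put $\beta=\theta/5$. Under $P_g$, the loss is $\|\cdot-g\|$ with probability $(1+\beta)/2$ and $\|\cdot-h\|$ otherwise. Then $g$ is optimal and $\epsilon(x)\ge\beta\|x-g\|$. Define $P_h$ symmetrically.

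An error below $\beta\|g-h\|/2$ identifies the distribution, so it requires total variation distance at least $1-2\delta$ between the samples. Their divergence is at most $3n\beta^2\le\frac18\log(1/\delta)$. The inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ of [6] would then give $\delta^{1/8}\le4\delta(1-\delta)$, which is false for $\delta\le1/4$. ∎

In a rooted tree, let $m_u$ denote the number of children of the parent of $u$.

**Lemma 3.** *Let the leaves $t$ of a finite tree index distributions with densities $Y_t$ relative to $P_0$. Suppose that*
$$\mathbb E_0Y_tY_{t'}\le\prod_um_u^{1/25},$$
*where $u$ runs over the non-root nodes common to the branches of $t$ and $t'$. Let $v$ be the first node with at least two children. No procedure identifies the child of $v$ on the branch of $t$ with probability at least $3/4$ for every $t$.*

*Proof.* Put $\alpha=1/25$. Start two independent uniform downward walks at a node, and let $Q$ be the expected product of $m_u^\alpha$ over the later nodes that they share. Then $Q\le1/(1-\alpha)$ by induction from the leaves. Indeed, at a node with $m$ children,
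$$Q\le1-\frac1m+\frac{m^{\alpha-1}}{1-\alpha}\le\frac1{1-\alpha},$$
because $m^\alpha\le1+\alpha(m-1)$.

Let $v$ have $m$ children, and let $\bar Y_u$ be the average density under a walk from the child $u$. It has mean 1 and variance at most $m^\alpha/(1-\alpha)-1\le m/24$. The average probability of success is at most
$$\frac1m\mathbb E_0\max_u\bar Y_u\le\frac1m\Big(1+\Big(\sum_u\operatorname{Var}_0\bar Y_u\Big)^{1/2}\Big)\le\frac12+\frac1{\sqrt{24}}<\frac34.\qquad∎$$

### 6.2 Hard losses on exposed trees

Until Section 6.5, assume $\rho>0$. Fix a sufficiently large universal integer $M$, and put $\Lambda=2^M$.

A *tree with scales* $s_i=\Lambda^{-i}s_0$ is a finite rooted tree with all leaves at the same level and a point $x_u\in\mathcal H$ at each node. The root has level 0. The children of a node $v$ at level $i-1$ must lie in $B(x_v,6s_i)$ and be at least $s_i$ apart. All descendants of $v$ then lie in $B(x_v,7s_i)$.

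The *value* of the tree is
$$\min_{\text{branches }(u_1,u_2,\dots)}\ \sum_is_i\,\varphi(s_i,\log m_{u_i}).$$
We call the tree *exposed* if every node $u$ at a level $i\ge1$ satisfies $\log m_u\le n\kappa(s_i)$ and has a vector $\nu_u$, with $\|\nu_u\|\le1$, such that
$$\langle\nu_u,x_u-x_{u'}\rangle\ge s_i/65\quad\text{for all other nodes }u'\text{ at level }i.\tag{10}$$

**Lemma 4.** *If an exposed tree has value $W>0$, its set $T$ of leaf points satisfies $V(T)\ge cW$.*

*Proof.* Put $b_i=s_i/1000$. For $u$ at level $i$, let $\chi_u$ be a smooth function with values in $[0,1]$ that equals 1 on $B(x_u,b_i)$ and vanishes outside $B_u:=B(x_u,2b_i)$. Choose it so that $\|\nabla\chi_u\|\le C/b_i$ and $\|\nabla^2\chi_u\|_{\rm op}\le C/b_i^2$.

By (10), the balls $B_u$ at one level are disjoint. The ball of any descendant of $u$ lies in $B(x_u,b_i)$. Hence the annuli on which the different $\chi_u$ vary are pairwise disjoint.

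*The losses.* Call level $i$ *coarse* if $\rho s_i\ge1$, and then put $p_i=1$. Otherwise call it *fine*, and put $p_i=\rho s_i/2$. The fine $p_i$ sum to at most 1.

A data point consists of a sign $\sigma_u$ for each non-root node and an index $J$. The index equals the fine level $i$ with probability $p_i$, and equals 0 otherwise. Define $f_0=0$ and, for $u$ at level $i$,
$$a_u(h)=\langle\nu_u,h-x_u\rangle+5b_i,\qquad f_i=\max\Big\{0,\max_{u\text{ at level }i}(a_u-\sigma_ub_i)\Big\}.$$
The loss is
$$l_z=c_0\Big(f_J-\sum_{i\text{ fine}}\ \sum_{u\text{ at level }i}p_i\chi_ua_u-\sum_{i\text{ coarse}}\ \sum_{u\text{ at level }i}\sigma_ub_i\chi_u\Big).$$

The function $f_J$ is convex and 1-Lipschitz. On its annulus, each other summand has gradient norm at most $C$ and Hessian norm at most $Cp_i/b_i\le C\rho$. Off its annulus, its Hessian vanishes, and its gradient has norm at most $p_i$ at a fine level and is zero at a coarse level. A point lies in at most one annulus and in at most one ball per level. Thus $l$ is admissible for a small universal $c_0$.

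*The distributions.* A level is *active* if it is coarse or equals $J$. Under $P_0$, the signs are independent and uniform given $J$. Under $P_t$, each sign on the branch of $t$ at an active level $i$ instead has mean
$$\beta_u=\frac15\sqrt{\frac{\log m_u}{np_i}}\le1.$$
For one data point, the inner product of the densities of $P_t$ and $P_{t'}$ is
$$\prod_{\text{coarse}}(1+\beta_u^2)\cdot\Big(1+\sum_{\text{fine}}p_i\beta_u^2\Big)\le\exp\Big(\sum p_i\beta_u^2\Big),$$
with $u$ ranging over common nodes. The $n$-sample densities therefore satisfy Lemma 3.

*The risk.* Let $u$ be at level $i$. On $B_u$ we have $a_u\ge3b_i$, while (10) gives $a_{u'}\le-8b_i$ for the other nodes at that level. Hence $f_i=a_u-\sigma_ub_i$ on $B_u$. Omitting the factor $c_0$, a fine level $i$ contributes
$$p_i(1-\chi_u)a_u-p_i\beta_ub_i\,\mathbb 1[u\text{ is on the branch of }t]$$
to the risk on $B_u$. Outside the balls of its level, it contributes a nonnegative amount.

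Let $(u_i)$ be the branch of $t$. Every level, fine or coarse, thus contributes at least $-p_i\beta_{u_i}b_i\mathbb 1[h\in B_{u_i}]$, with equality at $h=x_t$. So $x_t$ is a global minimizer, and
$$R(x_t)=-c_0\sum_ip_i\beta_{u_i}b_i\le-cW.$$
Let $i$ be the first level with more than one node. Earlier levels have zero bias, so $R\ge0$ outside $B_{u_i}$. An error below $cW$ would identify $u_i$, contrary to Lemma 3. ∎

### 6.3 Pruning a tree into convex position

Condition (10) separates a node from its whole level, including nodes on distant branches. We show that it can be imposed at the cost of a constant factor.

Put $w(r)=r\sqrt{\kappa(r)/n}$. Then $2\le w(2r)/w(r)\le2^{3/2}$ and
$$r\varphi(r,K)=w(r)\sqrt{\min\{K,n\kappa(r)\}}.$$

**Lemma 5.** *Suppose $\Lambda^{-3/2}W\le w(s_0)\le W$. Every tree of value at least $W$ has an exposed subtree of value at least $W/2$.*

*Proof.* Write $w_i=w(s_i)$, so that $\Lambda^{-3(i+1)/2}W\le w_i\le\Lambda^{-i}W$. For $u$ at level $i$, put $\tau_u=w_i\sqrt{\log m_u}$. Reducing $\log m_u$ by $K$ reduces $\tau_u$ by at most $w_i\sqrt K$. Deleting a node always deletes its descendants.

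*Step 1: bound the branching.* Retain at most $\lfloor\exp\min\{n\kappa(s_i),(W/w_i)^2\}\rfloor$ children of each node at level $i-1$. The value of a branch is now $\sum_i\tau_{u_i}$, and it is at least $W-\sum_{i\ge1}w_i$. Moreover $\tau_u\le W$ and $\log m_u\le\Lambda^{3(i+1)}$.

*Step 2: make the branching locally uniform.* We arrange that every $m_u$ is a power of two and that

> (U) below any node at level $i-1$, and for each $l\in[i,2i]$, all nodes at level $l$ have the same $m_u$.

Work upwards from the leaves. Each child of a node at level $i-1$ already has a well-defined vector of branching numbers for the levels in $(i,2i]$. There are at most $\Lambda^{10i^2}$ possible vectors. Keep the children with the most frequent vector, and round their number down to a power of two.

This costs at most $4iw_i\sqrt{\log\Lambda}$ at level $i$. For large $\Lambda$, every branch still has value at least $3W/4$.

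*Step 3: make fine directions nearly orthogonal to coarse ones.* We use the following covering fact. Given $N$ unit vectors and $\varepsilon>0$, the ball $B(0,6)$ splits into at most $(3N)^{144/\varepsilon^2}$ classes such that $|\langle y-y',e\rangle|\le\varepsilon$ within each class, for each given vector $e$.

To see this, start an approximation of $y$ at 0. Add $\pm\varepsilon e/2$ whenever the residual has inner product above $\varepsilon/2$ with $\pm e$. Each step reduces the squared residual by at least $\varepsilon^2/4$, so there are at most $144/\varepsilon^2$ steps. Classify $y$ by its final approximation.

Put $\eta=\Lambda^{-1/3}$. The following choices are made at all nodes simultaneously, with reference to the tree left by Step 2.

Let $v$ be at level $j-1$. For $1\le i<j$, let $v_{i-1}$ be its ancestor at level $i-1$. Let $U_i$ be the set of descendants of $v_{i-1}$ at level
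$$l_i=i+\lfloor(j-i)/3\rfloor.$$
Classify the children $u$ of $v$ by the vectors $(x_u-x_v)/s_j$, using the directions of $x_{u'}-x_v$ for $u'\in U_i$ and the tolerance $\eta^{j-i}$. Keep a largest class of the common refinement over $i$.

Fix a child $u_0$ in that class and set $g_u=(x_u-x_{u_0})/s_j$, so that $\|g_u\|\le12$. Keep at least a $1/288$ fraction of the class on which $\|g_u\|^2$ varies by at most $1/2$. For distinct surviving siblings,
$$\langle g_u,x_u-x_{u'}\rangle=\frac{s_j}2\big(\|g_u-g_{u'}\|^2+\|g_u\|^2-\|g_{u'}\|^2\big)\ge\frac{s_j}4.\tag{11}$$

A descendant of $v_{i-1}$ at level $j$ or deeper is within $7s_{l_i+1}\le7\eta^{j-i}s_i$ of a node in $U_i$, and that node is within $14s_i$ of $x_v$. Hence the points $x,x'$ of any two such descendants satisfy
$$|\langle g_u,x-x'\rangle|\le2(14+12\cdot7)\eta^{j-i}s_i\le200\,\eta^{j-i}s_i.\tag{12}$$

We now bound the cost. The logarithm of the number of children of $v$ falls by at most
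$$6+144\sum_{i<j}\eta^{-2(j-i)}\log(3|U_i|).$$
Let $\bar\tau_{i,l}$ be the largest $\tau_u$ at level $l$ below $v_{i-1}$. Then $\sqrt{\log|U_i|}\le\sum_{l=i}^{l_i}\bar\tau_{i,l}/w_l$. Also $w_j\le\eta^{2(j-i)}w_l$ for $l\le l_i$. The value lost at level $j$ is therefore at most
$$3w_j+12\sum_{i<j}\eta^{j-i}\Big(2w_i+\sum_{l=i}^{l_i}\bar\tau_{i,l}\Big).$$

Sum this along a branch whose value after Step 2 was $S$, and write $t=j-i$.

- The terms in $w_i$ and $w_j$ total at most $C\eta W$.
- If $l\le2i$, then by (U), $\bar\tau_{i,l}$ is the branch's own term at level $l$. These terms total at most $12S\sum_{t\ge1}(t+1)\eta^t$.
- If $l>2i$, then $t>3i$. Each $t$ allows at most $t^2$ such pairs $(i,l)$, so these terms total at most $12W\sum_{t\ge1}t^2\eta^t$.

The total is at most $C\eta(S+W)$. For large $\Lambda$, the remaining value is at least $W/2$.

*Step 4: separate different branches.* Put $\lambda=\sqrt\eta$. For a node $u$ at level $j$ with branch $u_1,\dots,u_j=u$, define
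$$\nu_u=\frac1{13}\sum_{l=1}^j\lambda^{j-l}g_{u_l}.$$
Its norm is at most 1.

Let $u'\ne u$ be at level $j$, with branches first differing at level $i$, and put $y=x_u-x_{u'}$. Then $\|y\|\le14s_i$, so $|\langle g_{u_l},y\rangle|\le168s_i$ for $l<i$. By (11), $\langle g_{u_i},y\rangle\ge s_i/4-168s_{i+1}$. By (12), $|\langle g_{u_l},y\rangle|\le200\eta^{l-i}s_i$ for $l>i$. Thus
$$13\langle\nu_u,y\rangle\ge\lambda^{j-i}s_i\Big(\frac14-\frac{168}\Lambda-\frac{368\lambda}{1-\lambda}\Big)\ge\frac{\lambda^{j-i}s_i}5\ge\frac{s_j}5.$$
This is (10). ∎

### 6.4 From trees to lists

**Lemma 6.** *Let $T\subseteq\mathcal H$ be nonempty, let $V_0>0$, and suppose $V(T')\le V_0$ for every finite $T'\subseteq T$. Then some list $Z$ has $I_Z(h)\le CV_0$ for all $h\in T$.*

*Proof.* Put $W=C_*V_0$, where $C_*$ is a large universal constant. Define $r_0$ by $w(r_0)=W$, and in this proof let $r_j=2^{-j}r_0$. Since $r_0\ge W\sqrt n$, Lemma 2 gives $\operatorname{diam}T\le10V_0\sqrt n\le r_M$. Choose $N\ge2M$ with $r_N\le V_0$, and write $\Phi_j(K)=r_j\varphi(r_j,K)$.

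For $x\in T$, set $F_j(x)=0$ if $j>N$. For $M<j\le N$, set
$$F_j(x)=\max\Big\{\Phi_j(\log m)+\min_{i\le m}F_{j+M}(x_i)\Big\},$$
where the maximum is over nonempty families $x_1,\dots,x_m\in T\cap B(x,6r_j)$ with mutual distances at least $r_j$. Each $F_j$ takes finitely many values.

For $M<j\le2M$, the number $F_j(x)$ is the value of a tree in $T$ with $s_0=r_{j-M}$. If it were at least $W$, Lemmas 5 and 4 would give $V_0\ge cW$, which is false for large $C_*$. Hence $F_j\le W$ for these $j$.

For each $j\in(M,N]$, build a finite ordered set $\mathcal N_j$ greedily. At each step, among the points of $T$ at distance at least $r_j$ from those already chosen, take one with the largest $F_{j+M}$. Every $y\in T$ is then within $r_j$ of a chosen point whose $F_{j+M}$ is at least $F_{j+M}(y)$.

For $h\in T$, let $G_j(h)$ be the maximum of $F_j$ on $T\cap B(h,4r_j)$. By the last observation, there is $\pi_j\in\mathcal N_j$ with
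$$\|\pi_j-h\|\le r_j+4r_{j+M}\le2r_j,\qquad F_{j+M}(\pi_j)\ge G_{j+M}(h).$$
Let $\pi_M$ be one fixed point of $T$, and let $m_j$ be the position of $\pi_j$ in the ordered set $\mathcal N_j\cap B(\pi_{j-1},6r_j)$. The first $m_j$ points of that set are allowed in the definition of $F_j(\pi_{j-1})$, so
$$G_j(h)\ge F_j(\pi_{j-1})\ge\Phi_j(\log m_j)+G_{j+M}(h).$$
Summing gives $\sum_{M<j\le N}\Phi_j(\log m_j)\le MW$.

The string $(m_{M+1},\dots,m_j)$ determines $\pi_j$. Give it the weight $\prod_i(2m_i)^{-2}$. The weights of all finite strings, including the empty one, sum to less than 2. List the corresponding points by decreasing weight. Then $\pi_M$ comes first, and for $M<j\le N$,
$$\log k_Z(h,2r_j)\le3\sum_{M<i\le j}\log(2m_i).$$
Using subadditivity, $\Phi_{j+1}\le\Phi_j/2$ and $\Phi_i(\log2)\le2^{-i}W$, we obtain
$$I_Z(h)\le2r_N+C\sum_{M<i\le j\le N}\Phi_j(\log2m_i)\le2V_0+C(M+1)W.\qquad∎$$

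### 6.5 Proof of Theorem 2

An achievable function satisfies
$$V(T')\le\max_{h\in T'}\epsilon^*_h\quad\text{for every finite nonempty }T'.\tag{13}$$
By compactness, there is a convergent sequence along which $\epsilon^*$ tends to its infimum. Let $h_1$ be its limit. Lemma 2 and (13) give
$$\epsilon_h^*\ge\theta\|h-h_1\|/10\quad\text{for all }h.\tag{14}$$
It remains to construct a list that starts at $h_1$ and has $I_Z\le C\epsilon^*$.

Fix a small universal $c_1$. For $D\in\{2^j:j\in\mathbb Z\}$ and $K\in\{1,2,4,\dots\}$ with $K\le n\kappa(D)$, define
$$T_{D,K}=\{h:\ D/2<\|h-h_1\|\le D,\ \ \epsilon_h^*\le c_1D\varphi(D,K)\}.$$

**Claim.** *For each $K$, at most $Ce^K$ of the sets $T_{D,K}$ are nonempty.*

If $\rho D<1$ and $T_{D,K}$ is nonempty, then (14) and $\theta\ge n^{-1/2}$ give $\rho D\ge c/K$. This allows at most $C+\log_2K$ values of $D$.

Now put $m=\lceil e^K\rceil$, and suppose $3m$ values with $\rho D\ge1$ give nonempty sets. Taking every third value, we obtain points $x_u\in T_{D_u,K}$, for $u=1,\dots,m$, whose balls $B(x_u,D_u/4)$ are disjoint.

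Use the loss $-c_0\sum_u\sigma_ub_u\chi_u$, with cutoffs as in Lemma 4 and $b_u=D_u/8$. It is admissible for small $c_0$. Under $P_u$, let the signs be independent, with $\sigma_u$ of mean $\frac15\sqrt{K/n}$ and the others of mean zero. Then $x_u$ is optimal, and every point outside its ball has error $c_0D_u\sqrt{K/n}/40$. If $c_1<c_0/40$, an algorithm achieving $\epsilon^*$ identifies $u$ with probability at least $3/4$. This contradicts Lemma 3 for a one-level tree and proves the claim.

Lemma 6 gives each nonempty $T_{D,K}$ a list $Z_{D,K}$ whose integral is at most $CD\varphi(D,K)$ on that set. For each $K$, number these lists by $i\le Ce^K$. Form $Z$ by placing $h_1$ first and ordering all other entries by the product $Kik$, where $k$ is the entry's position in its own list. That entry receives a position at most $1+(Kik)^3$.

For $h\in T_{D,K}$, it follows that $\log k_Z(h,r)\le CK+3\log k_{Z_{D,K}}(h,r)$. The left side vanishes for $r\ge D$, so
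$$I_Z(h)\le CD\varphi(D,K).\tag{15}$$

Finally, fix $h\ne h_1$ and the corresponding $D$.

- Suppose $h$ lies in some $T_{D,K}$, and take the least such $K$. If $K=1$, then $D\varphi(D,1)\le D/\sqrt n\le C\epsilon_h^*$ by (14). If $K>1$, then $\epsilon_h^*>c_1D\varphi(D,K/2)$. In both cases (15) gives $I_Z(h)\le C\epsilon_h^*$.
- Otherwise, use $I_Z(h)\le D\kappa(D)$. If $n\kappa(D)<1$, this is at most $C\epsilon_h^*$ by (14). If not, the largest allowed $K$ exceeds $n\kappa(D)/2$, so $\epsilon_h^*>c_1D\kappa(D)/\sqrt2$.

This proves Theorem 2. ∎

## 7 Discussion

For weakly convex Lipschitz losses in Euclidean space, a single list still describes every achievable guarantee up to constants, as it does in [18]. What changes is that the list must be read at every distance from the optimum. Both of our proofs use the Euclidean structure, and they do not settle other norms or unknown $\rho$.

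We close with an example in which the multiscale form matters. The ellipsoid below has semi-axes of order $i^{-1/3}$ and metric entropy of order $r^{-3}$ at the relevant scales. A single scale suggests the rate $1/\sqrt n$, while substituting the entropy for $\log k_Z$ gives $\log n/\sqrt n$. Neither is correct. The calculation follows Talagrand's treatment of ellipsoids [17].

**Theorem 4.** *Let $\rho=1$, $\delta=1/4$, $n\ge32$ and $N\ge\log_2n$. For*
$$\mathcal H=\Big\{(h^{(1)},\dots,h^{(N)}):\ h^{(j)}\in\mathbb R^{8^j},\ \sum_j4^j\|h^{(j)}\|^2\le1\Big\},$$
*the minimax error is $V(\mathcal H)\asymp(\log n)^{1/4}/\sqrt n$.*

*Proof.* For the lower bound, put $J=\lfloor\frac15\log_2n\rfloor$ and $t_j=2^{-j}/\sqrt J$. Draw $h^{(j)}$ uniformly from the ball of radius $t_j$ for $j\le J$, and set the other blocks to zero.

For any list, the probability that one of its first $2^{8^j}$ entries is within $t_j/8$ of $h$ is at most $4^{-8^j}$. Hence some $h$ has $\log k_Z(h,t_j/8)\ge8^j\log2$ for all $j\le J$. Since $8^j\le nt_j$, integrating over the intervals $[t_j/16,t_j/8]$ gives
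$$I_Z(h)\ge c\sum_{j\le J}t_j^{3/2}\sqrt{8^j/n}=cJ^{1/4}/\sqrt n.$$

For the upper bound, let $\alpha_i$ be the least element of $\{1,\frac12,\dots,2^{-i}\}$ with $\|h^{(i)}\|\le2^{-i}\alpha_i$. Then $\sum_i\alpha_i^2\le5$.

At stage $j\ge0$, approximate each block $i\le j$ to accuracy $4^{i-j}2^{-i}\alpha_i$, set the other blocks to zero, and project onto $\mathcal H$. As $h$ varies, volumetric nets require at most
$$\prod_{i\le j}(i+1)(3\cdot4^{j-i})^{8^i}\le e^{C8^j}$$
points. The approximation error is at most $2^{-j}\gamma_j$, where $\gamma_j=\sum_i2^{-|i-j|}\alpha_i$ satisfies $\sum_j\gamma_j^2\le C$.

List the stages in order, up to $J'=\lceil\log_2n\rceil$. Stage $j+1$ is needed only for $r<2^{-j}\gamma_j$. By Hölder's inequality,
$$I_Z(h)\le\frac C{\sqrt n}\sum_{j<J'}\gamma_j^{3/2}+C4^{-J'}\le\frac{C(\log n)^{1/4}}{\sqrt n}.$$
Theorems 1 and 2 complete the proof. ∎

## A Proof of Theorem 3

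(a) Put $e_h=V(T_k)$, where $k$ is the first index with $h\in T_k$, and $e_h=\infty$ if there is none. Because the sets are nested, $e$ satisfies (13).

Apart from (13), Section 6.5 uses achievability only to count the nonempty sets $T_{D,K}$ with $\rho D\ge1$. Here a nonempty set has $\rho D<2$, so there is at most one such $D$. The same argument therefore gives a list with $\Gamma_Z\le Ce$, and Theorem 1 applies.

(b) Let $g_k=8^{k-m}$ and $T_k=[0,g_k]$ for $1\le k\le m$. Listing 0 and then the dyadic subdivision points of $T_k$ gives $k_Z(h,r)\le Cg_k/r$ for $h\in T_k$ and $r\le g_k$. Hence $V(T_k)\le C\theta g_k$ by Theorem 1.

The balls $B(g_k,g_k/2)$ are disjoint, so every list has $k_Z(g_k,g_k/2)\ge m$ for some $k$. Since $\kappa=1$ on $[g_k/4,g_k/2]$, we get $\Gamma_Z(g_k)\ge\frac14g_k\sqrt{\log m/n}$. Theorem 2 gives the claimed ratio. ∎

## B Proof of Lemma 1

We use the following form of Bousquet's inequality [5]. Consider $m$ independent, identically distributed observations and a countable symmetric class of centered functions, bounded in absolute value by $b$ and with variances at most $\sigma^2$. With probability at least $1-e^{-u}$, the supremum $S$ of their empirical means satisfies
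$$S\le2\mathbb ES+\sigma\sqrt{2u/m}+\frac{4bu}{3m}.$$

Let $m\ge n/3$ be the size of the second half, and put
$$\omega(q)=\frac r{\sqrt m}+\frac{ru}m+\sqrt{\frac{u\,\mathbb EF_z(q)^2}m}.$$
Apply the inequality to the functions $\pm(F_z(q)-\mathbb EF_z(q))/\omega(q)$, with $q$ in a countable dense subset of $B$. We may take $b=2m/u$ and $\sigma^2=m/u$.

Fix $q_0\in B$. Since $F_z$ is affine,
$$\mathbb E\sup_{q\in B}|\Delta F(q)|\le\mathbb E|\Delta F(q_0)|+r\,\mathbb E\|\Delta\nabla F\|\le\frac{3r}{\sqrt m}.$$
Thus $\mathbb ES\le3$, and $S\le11$ with probability at least $1-e^{-u}$. Continuity extends the bound $|\Delta F(q)|\le11\,\omega(q)$ to all of $B$. ∎
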